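\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\MR}{{\cal M}_R}
\newcommand{\CC}{{\sf C}}
\newcommand{\PP}{{\sf P}}
\newcommand{\poi}{{\rm poi}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Minimum Redundancy Block Coding\\ over a Relative Entropy Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a memoryless source is known only to lie within relative entropy $R$ of a nominal distribution $\mu$. The code designed for $\mu$ wastes up to $R$ nats per symbol. This paper asks how much of that waste can be avoided by coding long blocks. For every fixed $R>0$ and every fixed $\mu$ with countably infinite support, we find the average and the pointwise minimax redundancy of $n$-symbol blocks to first order. The average redundancy is asymptotic to a water-filling capacity of parallel Poisson channels. Per symbol it tends to $sR$, where $s$ is the infimum of the $\lambda$ for which $\sum_k\mu_k^\lambda$ converges. For a Zipf nominal distribution of exponent $\alpha>1$ it is $nR/\alpha$ plus a term of order $n^{2/(\alpha+1)}$, whose constant we give in closed form. If the Zipf distribution is truncated to $n^\beta$ symbols, $\beta>1$, the fraction $1/\alpha$ becomes $(\beta-1)/(\alpha\beta-1)$. On infinite alphabets, the pointwise redundancy is finite exactly when $\sum_k 1/\log(1/\mu_k)$ converges, and it is asymptotic to the average redundancy exactly when the latter varies slowly with $n$.
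\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

A code designed for a distribution $\mu$ and applied to a source $\nu$ exceeds the entropy by $\DD(\nu\|\mu)$ nats per symbol, apart from rounding. Baer, Rezaei and Charalambous \cite{brc} model an uncertain source by a bound on this quantity, so that $\nu$ ranges over the ball
\[
\MR=\{\nu:\ \DD(\nu\|\mu)\le R\}.
\]
They study the codes of minimax redundancy for one symbol.

A code for a block of $n$ independent symbols from the same $\nu$ can also learn from the data. On a fixed alphabet of $M$ symbols it learns almost everything. The redundancy is $\frac{M-1}{2}\log n+O(1)$ \cite{cb,xb}, and neither $\mu$ nor $R$ appears in the leading term. That answer is useful only when $n$ is large compared with $M$. We ask what happens when the alphabet is too large to be exhausted: which part of the $R$ nats per symbol can be learned away, and how fast?

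Except in Theorem~\ref{t:finite}, the alphabet is $\{1,2,\ldots\}$ and the distribution $\mu_1\ge\mu_2\ge\cdots>0$ is fixed. The radius $R>0$ is always fixed, and logarithms are natural. Denote the nominal ideal lengths and the exponent of convergence of $\mu$ by
\[
c_k=\log\frac1{\mu_k},\qquad
s=\inf\Big\{\lambda>0:\sum_k\mu_k^\lambda<\infty\Big\}=\limsup_{k\to\infty}\frac{\log k}{c_k}\in[0,1].
\]
The two expressions for $s$ agree because $\mu$ is monotone.

A distribution $Q$ on blocks stands for the code with ideal lengths $-\log Q$. Passing to $D$-ary prefix codes adds at most $\log D$ nats per block, which affects none of the asymptotic formulas below.

Write $\poi(x)$ for the Poisson distribution of mean $x$ and $\poi(y;x)$ for its mass at $y$. The \emph{Poisson channel} has input $X\ge0$ and output $Y\sim\poi(X)$. Let
\[
\CC(x)=\sup_{\EE X\le x}I(X;Y),\qquad \psi(t)=\sup_{x\ge0}\,\big(\CC(x)-tx\big)\quad(t>0).
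\]

\subsection{Objectives}

We take up the block versions of two objectives of \cite{brc}.

{\it (Average) Minimax Redundancy Approach}: The first objective is
\begin{equation}\label{e:avg}
\bar r_n=\inf_Q\sup_{\nu\in\MR}\DD(\nu^n\|Q).
\end{equation}
The nominal code $Q=\mu^n$ shows that $\bar r_n\le nR$. Give each symbol its own Poisson channel, and charge $c_k$ per unit of input on channel $k$. The capacity with budget $B>0$ is
\begin{equation}\label{e:V}
V(B)=\sup\Big\{\sum_k\CC(x_k):\sum_kc_kx_k\le B\Big\}
=\inf_{\lambda>0}\big(\lambda B+\Psi(\lambda)\big),\qquad \Psi(\lambda)=\sum_k\psi(\lambda c_k).
\end{equation}

\begin{theorem}\label{t:avg}
For every $\mu$ with infinite support and every $R>0$,
\[
\bar r_n\sim V(nR)\qquad(n\to\infty).
\]
Moreover $\bar r_n/n\to sR$, and $\bar r_n\ge snR$ for every $n$.
\end{theorem}

Thus block coding removes exactly the fraction $1-s$ of the nominal code's worst-case waste. If $s=1$, the nominal code is minimax at every block length. If $s=0$, the theorem gives the sublinear rate together with its constant. In between, the most important case is Zipf's law, for which we also find the next term.

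\begin{theorem}\label{t:zipf}
If $\mu_k\sim bk^{-\alpha}$ with $\alpha>1$ and $b>0$, then
\[
\bar r_n=\frac{nR}{\alpha}+\Big(1+\frac1\alpha+o(1)\Big)
\left[\,b\,\Gamma\Big(\frac1\alpha\Big)^{\alpha}\Big(\frac{2(\alpha-1)}{e^2\alpha}\Big)^{\alpha-1}Rn^2\right]^{1/(\alpha+1)} .
\]
\end{theorem}

For example, $\mu_k=6/(\pi k)^2$ gives $\bar r_n=nR/2+(3/2+o(1))\,(6Rn^2/(\pi e^2))^{1/3}$. The second term is of larger order than $n^{1/\alpha}$, the number of distinct symbols in a sample from $\mu$. It comes from symbols far out in the tail. Linear redundancy itself already occurs on finite alphabets of polynomial size.

\begin{theorem}\label{t:finite}
Fix $\alpha>1$, and at block length $n$ let $\mu_k\propto k^{-\alpha}$ on $\{1,\ldots,M\}$, where $\log M/\log n\to\beta<\infty$. Then $\bar r_n/n$ tends to $0$ if $\beta\le1$, and to $R(\beta-1)/(\alpha\beta-1)$ if $\beta>1$.
\end{theorem}

{\it Maximal Minimax Redundancy Approach}: The second objective is
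\begin{equation}\label{e:max}
\hat r_n=\inf_Q\sup_{\nu\in\MR}\sup_{z}\log\frac{\nu^n(z)}{Q(z)}=\log\sum_z\sup_{\nu\in\MR}\nu^n(z),
\end{equation}
where $z$ ranges over blocks and the second form is Shtarkov's \cite{sht}. For $t>0$, let $T=T(t)\in(0,1)$ solve $Te^{1-T}=1/(1+t)$, and put
\[
\hat\psi(t)=-\log(1-T),\qquad \hat\Psi(\lambda)=\sum_k\hat\psi(\lambda c_k),\qquad
\hat V(B)=\inf_{\lambda>0}\big(\lambda B+\hat\Psi(\lambda)\big).
\]

\begin{theorem}\label{t:max}
Let $\mu$ have infinite support and let $R>0$. If $\sum_k1/c_k=\infty$, then $\hat r_n=\infty$ for every $n\ge1$. Otherwise $\hat r_n\sim\hat V(nR)$.
\end{theorem}

\begin{theorem}\label{t:same}
Let $\mu$ have infinite support and let $R>0$. Then $\hat r_n\sim\bar r_n$ if and only if $\bar r_{2n}\sim\bar r_n$.
\end{theorem}

To illustrate, let $c_k\sim hk^\gamma$ with $h,\gamma>0$. Comparison of the sum with an integral gives $\Psi(\lambda)\sim\kappa_\gamma(h\lambda)^{-1/\gamma}$ as $\lambda\to0$, where $\kappa_\gamma=\int_0^\infty\psi(v^\gamma)\,dv$. Minimizing in (\ref{e:V}) yields
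\begin{equation}\label{e:ex}
\bar r_n\sim(1+\gamma)\Big(\frac{\kappa_\gamma}{\gamma}\Big)^{\gamma/(1+\gamma)}\Big(\frac{nR}{h}\Big)^{1/(1+\gamma)} .
\end{equation}
For $\gamma>1$ the same formula holds for $\hat r_n$ with $\hat\psi$ in place of $\psi$, and the constant is strictly larger. For $\gamma\le1$, $\hat r_n$ is infinite. In particular, a ball around a geometric distribution has average redundancy asymptotic to $2\sqrt{\kappa_1nR/h}$ and infinite pointwise redundancy. We have no closed form for $\kappa_1$, but (\ref{e:psi}) below gives $\kappa_1\le\pi^2/12$. If instead $c_k\sim e^k$, both redundancies are asymptotic to $\frac14\log^2n$.

\subsection{Literature Review}

Single-symbol coding over $\MR$ is treated in \cite{rc} for average length and in \cite{brc} for redundancy. Capacities of shrinking relative entropy neighborhoods of a model arise in misspecified prediction \cite{fp}. We know of no earlier evaluation of (\ref{e:avg}) or (\ref{e:max}) for a ball of fixed radius on an infinite alphabet.

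For a general class of memoryless sources, Haussler and Opper \cite{ho} bound the redundancy through Hellinger metric entropy. Hosseini and Santhanam \cite{hs} characterize sublinear growth through a single-letter \emph{tail redundancy}, and they show that hiding a rare symbol in a large set can force linear growth. The limit $sR$ is the explicit counterpart of their criterion for the ball. That criterion does not give the sublinear rates or the second-order term found here.

The infinite-alphabet classes studied most closely are \emph{envelope classes}, in which each $\nu_k$ is bounded separately \cite{bgg,ajos,bbg}. Results for them do not determine the redundancy of a ball, whose symbols share one budget. Any envelope containing $\MR$ is at least $\min(1,R/c_k)$, which is not summable for geometric or Zipf $\mu$. When $c_k\sim hk^\gamma$ with $\gamma>1$, the envelope bound has order $n^{1/\gamma}$, while (\ref{e:ex}) has order $n^{1/(1+\gamma)}$.

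Several of our tools are borrowed. Poisson sampling was applied to redundancy in \cite{ajos,yb,bbg}. The distributions $p_t$ of Section~\ref{s:one} are the tilted Stirling ratio distributions of Yang and Barron \cite{yb}, who also use them to bound average redundancy and who let the tilt differ between groups of symbols. The Poisson channel is analyzed at high input levels in \cite{lm} and at low levels in \cite{lsvw,ww}. Lemma~\ref{l:weak} and the prior of Section~\ref{s:zipf} adapt the duality bounds and the pulse-position inputs of the latter analysis \cite{ww} to a relative entropy cost. Finally, Theorem~\ref{t:same} decides for balls a question that Drmota and Szpankowski \cite{ds} considered for general classes, namely when the average and maximal redundancies agree to first order.

\section{Minimax Redundancy Coding}

\subsection{Reduction to Poisson Channels}

Recall the objective (\ref{e:avg}). The redundancy--capacity theorem \cite{kem,nak} states that
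\[
\bar r_n=\sup I(\nu;S_1,\ldots,S_n),
\]
where the supremum is over random $\nu$ taking finitely many values in $\MR$, and the $S_i$ are i.i.d.\ with law $\nu$ given $\nu$. Let $\PP(n')$ be the same supremum for a sample whose size $N\sim\poi(n')$ is independent of $\nu$. The symbol counts $Y_k$ are then a sufficient statistic. Given $\nu$, they are independent with laws $\poi(n'\nu_k)$, so
\begin{equation}\label{e:sub}
I(\nu;Y)\le\sum_kI(n'\nu_k;Y_k).
\end{equation}

\begin{lemma}\label{l:poi}
Let $n'=n-n^{2/3}$. On any finite or countable alphabet,
\[
\PP(n)\le\bar r_n\le\frac n{n'}\PP(n')+o(1),
\]
where the last term depends only on $n$ and $R$.
\end{lemma}

\begin{IEEEproof}
Fix the law of $\nu$ and let $I_j=I(\nu;S_1,\ldots,S_j)$. The increments
$I_{j+1}-I_j=I_1-I(S_1,\ldots,S_j;S_{j+1})$
are nonnegative and, by exchangeability, nonincreasing. Since $I(\nu;Y)=\EE I_N$, Jensen's inequality gives the first bound.

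Concavity also gives $I_j\ge I_n\min(j,n)/n$. As $I_n\le nR$, for $N\sim\poi(n')$ we obtain
\[
\EE I_N\ge\frac{n'}nI_n-R\,\EE(N-n)^+ .
\]
The last expectation tends to zero by the Chernoff bound.
\end{IEEEproof}

Put $d(x\|m)=x\log(x/m)-x+m\ge0$, so that $\DD(\nu\|\mu)=\sum_kd(\nu_k\|\mu_k)$. The next lemma compares the ball with a linear constraint on the tail.

\begin{lemma}\label{l:tail}
Let $0<\eps<1$. The following hold for all large $K$.

(a) Every nonnegative sequence $(\nu_k)_{k>K}$ with $\sum_{k>K}c_k\nu_k\le(1-\eps)R$ is the tail of a member of $\MR$.

(b) If $s=0$, every $\nu\in\MR$ satisfies $\sum_{k>K}c_k\nu_k\le(1+\eps)R$.
\end{lemma}

\begin{IEEEproof}
(a) Let $\tau=\sum_{k>K}\nu_k\le R/c_K<1$ and $\sigma=\sum_{k>K}\mu_k$. Set $\nu_k=\mu_k(1-\tau)/(1-\sigma)$ for $k\le K$. Then
\begin{equation}\label{e:ext}
\DD(\nu\|\mu)=(1-\tau)\log\frac{1-\tau}{1-\sigma}+\sum_{k>K}\nu_k\log\frac{\nu_k}{\mu_k}.
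\end{equation}
This is at most $-\log(1-\sigma)+\sum_{k>K}c_k\nu_k$, and $\sigma\to0$ as $K\to\infty$.

(b) For every real $v$ we have $vx\le d(x\|m)+me^v$. Taking $v=(1-\eps/3)c_k$ and summing gives
\[
(1-\eps/3)\sum_{k>K}c_k\nu_k\le R+\sum_{k>K}\mu_k^{\eps/3}.
\]
The last sum tends to zero because $s=0$.
\end{IEEEproof}

\subsection{A Single Poisson Channel}\label{s:one}

The tree function identity $\sum_{y\ge0}y^y(Te^{-T})^y/y!=1/(1-T)$ (see, e.g., \cite{sw}) shows that
\[
p_t(y)=e^{-\hat\psi(t)}\,\poi(y;y)\,(1+t)^{-y},\qquad y=0,1,\ldots,
\]
is a probability distribution. Maximizing $\poi(y;x)e^{-tx}$ over $x$ gives
\begin{equation}\label{e:tilt}
\poi(y;x)\le p_t(y)\,e^{\hat\psi(t)+tx},\qquad\text{with equality at }x=\frac y{1+t}.
\end{equation}
With $u=1-T$, the equation defining $T$ gives
\begin{equation}\label{e:u}
\frac t{1+t}=1-(1-u)e^u\in\Big[\frac{u^2}2,u^2\Big],\qquad \frac1{e(1+t)}\le T\le\frac1{1+t}.
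\end{equation}
Hence $\hat\psi$ is decreasing, $\hat\psi(t)\le\frac12\log(1+1/t)$, and $\hat\psi(t)\sim1/(et)$ as $t\to\infty$.

For any distribution $q$ we have $I(X;Y)\le\EE\,\DD(\poi(X)\|q)$. Taking $q=p_t$ and using $\poi(y;x)\le\poi(y;y)$ gives $I(X;Y)\le\hat\psi(t)+\log(1+t)\,\EE X$. Therefore
\begin{equation}\label{e:psi}
\psi(t)\le\hat\psi(e^t-1)\le-\tfrac12\log(1-e^{-t}),\qquad
\CC(x)\le x\log(1+1/x)+\tfrac12\log(1+x).
\end{equation}
In particular $\psi\le\hat\psi$, and $\Psi(\lambda)<\infty$ for $\lambda>s$.

Two inputs give lower bounds. If $X$ is uniform on $[0,x]$, then $\EE(X-Y)^2=x/2$, and the Gaussian bound on the differential entropy of $X$ given $Y$ yields
\begin{equation}\label{e:unif}
I(X;Y)\ge\tfrac12\log\frac{x}{\pi e}.
\end{equation}
If $X=a$ with probability $x/a\le1$ and $X=0$ otherwise, then $Y\ge1$ identifies the input, so
\begin{equation}\label{e:onoff}
I(X;Y)\ge x\,\frac{1-e^{-a}}a\log\frac ax .
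\end{equation}
Together with (\ref{e:psi}), this shows $\CC(x)\sim x\log(1/x)$ as $x\to0$. Any input can be rounded down to finitely many values with arbitrarily small loss, by lower semicontinuity of mutual information.

The functions $\CC$ and $V$ are finite, concave, nondecreasing and unbounded, and they vanish at $0$. Since $\Psi(\lambda)=\sup_B(V(B)-\lambda B)$, the two forms in (\ref{e:V}) agree. Two further properties will be used:
\begin{equation}\label{e:Vprop}
V(B)/\log B\to\infty\quad(B\to\infty),\qquad V(B)\ge sB .
\end{equation}
The first follows by applying (\ref{e:unif}) to any fixed number of channels. For the second, take $x_k=B/(Kc_K)$ for $k\le K$ and $x_k=0$ otherwise. As $K\to\infty$ this gives $V(B)\ge(1+o(1))(B/c_K)\log(Kc_K/B)$, whose upper limit is at least $sB$.

The ball limits the cost of each source, whereas $V$ limits only the mean cost. To pass from one to the other we need inputs with bounded peaks.

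\begin{lemma}\label{l:peak}
For each $0<\eps<1$ there is $\rho\ge1$ with the following property. Whenever $x>0$ and $A\ge\rho x$, some finite-valued input satisfies $X\le A$, $\EE X\le x$ and
\[
I(X;Y)\ge(1-\eps)\CC(x)-3x/A .
\]
\end{lemma}

\begin{IEEEproof}
For $x$ above a large constant $x_1$, use (\ref{e:unif}) and (\ref{e:psi}).

For $x$ below a small constant $x_0$, use (\ref{e:onoff}) with $a=\min(\eps,A)$. It gives $I(X;Y)\ge(1-\eps/2)x\log(a/x)$, while $\CC(x)\le x\log(1/x)+2x$. If $a=\eps$, the claim holds once $x_0$ is small. If $a=A<\eps$, it follows from $2+\log(1/A)\le3/A$.

Finally, cover $[x_0,x_1]$ by a finite geometric grid with ratio $1-\eps/2$. At each grid point choose a finite-valued input achieving a fraction $1-\eps/2$ of capacity. Given $x$, use the input of the nearest grid point below $x$, which suffices by concavity of $\CC$. These finitely many inputs have a common bound $A_0$, and we take $\rho=\max(1,A_0/x_0)$.
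\end{IEEEproof}

When $s>0$, the linear cost is too crude for the upper bound, and we use the exact cost $d$. For $0<\lambda<1$ and $0<m<1$, define
\[
\phi_\lambda(m)=m^\lambda\left(\frac{2(1-\lambda)}{e^2\lambda\log(1/m)}\right)^{1-\lambda}.
\]

\begin{lemma}\label{l:weak}
Let $\eps>0$ and let $\lambda$ range over a compact subset of $(0,1)$. There is $m_0\in(0,1)$ such that, for all $0<m\le m_0$ and all finite-valued inputs,
\[
I(X;Y)\le\lambda\,\EE\,d(X\|m)+(1+\eps)\phi_\lambda(m).
\]
\end{lemma}

\begin{IEEEproof}
Fix a small $\eta>0$. Put $L=\log(1/m)$, $a=2(1-\lambda)/(\lambda L)$, and
\[
\Lambda=-\log\big(e^\eta\phi_\lambda(m)\big)=\lambda L+(1-\lambda)(2-\log a)-\eta .
\]
Define $q(j)=e^{-\Lambda}\eta^{j-1}$ for $j\ge1$, and $q(0)=1-e^{-\Lambda}/(1-\eta)$. If $\eta$ and $m$ are small, then $-\log q(0)\le(1+\eps)\phi_\lambda(m)$. So it suffices to show that
\[
F(x)=\DD(\poi(x)\|q)+\log q(0)-\lambda d(x\|m)\le0\qquad\text{for all }x\ge0.
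\]
This is clear at $x=0$.

For $x>0$, let $p=1-e^{-x}$ and $\omega=1-p/x$. Since $\poi(j;x)\le x$ for $j\ge1$,
\[
\DD(\poi(x)\|q)\le-\log q(0)-xe^{-x}+p(\log x+\Lambda)+(x-p)\log(1/\eta).
\]
Also $d(x\|m)\ge x(\log x+L-1)$. Substituting the value of $\Lambda$, we get
\begin{equation}\label{e:F}
\frac{F(x)}x\le(1-\lambda)\Big(1+\log\frac xa\Big)+p-\eta-\omega\big(\Lambda+\log(\eta x)\big).
\end{equation}
The following estimates are uniform in $x$ and $\lambda$ as $L\to\infty$.

If $x\le L^{-2/3}$, then $p=o(1)$ and $\omega=x/2+O(x^2)$. Hence $\omega(\Lambda+\log(\eta x))=(1-\lambda)x/a+o(1)$. Because $1+\log v\le v$, the right side of (\ref{e:F}) is at most $-\eta+o(1)$.

If $x>L^{-2/3}$, then $\omega\ge L^{-2/3}/3$, because $\omega$ increases with $x$. The terms containing $\log x$ total $(1-\lambda-\omega)\log x$. This is $O(\log L)$ for $x\le1$ and at most $(\log x)/x\le1$ for $x>1$. The right side of (\ref{e:F}) is therefore at most $O(\log L)-\Omega(L^{1/3})$.

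In both cases $F(x)\le0$ for large $L$.
\end{IEEEproof}

Let ${\cal H}$ be any set of symbols outside which $n'\mu_k\le m_0$. Since $\sum_kd(n'\nu_k\|n'\mu_k)\le n'R$ on the ball, (\ref{e:sub}) and Lemma~\ref{l:weak} give
\begin{equation}\label{e:dual}
\PP(n')\le\lambda n'R+|{\cal H}|\,\CC(n')+(1+\eps)\sum_{k\notin{\cal H}}\phi_\lambda(n'\mu_k).
\end{equation}
Take ${\cal H}=\{k:n'\mu_k>m_0\}$, which has at most $\sum_k(n'\mu_k/m_0)^\lambda$ elements. Lemma~\ref{l:poi} then shows that, for $0<\lambda<1$,
\begin{equation}\label{e:crude}
\bar r_n\le\lambda nR+O(n^\lambda\log n)\sum_k\mu_k^\lambda .
\end{equation}
This holds on finite alphabets as well, and the implied constant depends only on $\lambda$ and $R$.

\subsection{Proof of Theorem~\ref{t:avg}}

{\it Upper bound}: By (\ref{e:crude}) with $\lambda\downarrow s$, or by $\bar r_n\le nR$ if $s=1$, we have $\limsup\bar r_n/n\le sR$. When $s>0$, (\ref{e:Vprop}) turns this into $\bar r_n\le(1+o(1))V(nR)$.

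When $s=0$, Lemma~\ref{l:tail}(b) and (\ref{e:sub}) give
\[
\PP(n')\le K\CC(n')+V\big((1+\eps)n'R\big)\le O(\log n)+(1+\eps)V(nR).
\]
Lemma~\ref{l:poi} and (\ref{e:Vprop}) give the same conclusion.

{\it Lower bound}: Fix $0<\eps<1/4$. Take $K$ from Lemma~\ref{l:tail}(a) and $\rho$ from Lemma~\ref{l:peak}, and let $B=(1-\eps)nR$. Choose a finitely supported sequence $(x_k)$ with
\[
\sum_kc_kx_k\le(1-2\eps)B,\qquad\sum_k\CC(x_k)\ge(1-3\eps)V(B).
\]
Set $A_k=\eps^3B/c_k$. Discard the indices with $k\le K$ or $A_k<\rho x_k$. There are at most $K+\rho/\eps^3$ of them, and each contributes $O(\log n)$ to the second sum.

For the remaining indices with $x_k>0$, take independent inputs $X_k\le A_k$ from Lemma~\ref{l:peak}. Put $X_k=0$ for all other $k$. As $\sum_kx_k/A_k\le\eps^{-3}$,
\[
\sum_kI(X_k;Y_k)\ge(1-\eps)(1-3\eps)V(B)-O(\log n).
\]

The cost $Z=\sum_kc_kX_k$ has mean at most $(1-2\eps)B$ and variance at most $\eps^3B^2$. By Chebyshev's inequality, $Z\le(1-\eps)B$ with probability at least $1-\eps$. Let $G$ be the event $Z\le B$. Since $c_kX_k\le\eps B$, independence gives $\Pr(G\mid X_k)\ge1-\eps$ for every $k$ and every value of $X_k$.

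Let $q=\prod_kq_k$ be the unconditioned law of $Y$, and let $q_G\le q/\Pr(G)$ be its law given $G$. Under the input law conditioned on $G$, the mutual information is
\[
\sum_k\EE\big[\DD(\poi(X_k)\|q_k)\,\big|\,G\big]-\DD(q_G\|q)\ \ge\ (1-\eps)\sum_kI(X_k;Y_k)+\log(1-\eps).
\]
On $G$, the sequence $(X_k/n)_{k>K}$ is the tail of a member of $\MR$. The displayed quantity is thus a lower bound on $\PP(n)\le\bar r_n$. Now use $V(B)\ge(1-\eps)V(nR)$ and (\ref{e:Vprop}), and let $\eps\to0$. This gives $\bar r_n\ge(1-o(1))V(nR)$.

It follows from (\ref{e:Vprop}) and the upper bound that $\bar r_n/n\to sR$. Concatenating codes shows that $\bar r_n$ is subadditive, so this limit equals $\inf_n\bar r_n/n$.\hfill$\blacksquare$

\section{Minimax Redundancy Coding for Zipf Sources}\label{s:zipf}

The proof just given loses a small fraction of the budget, which would swamp the second term of Theorem~\ref{t:zipf}. We therefore use a prior whose cost hardly fluctuates.

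Take disjoint finite sets ${\cal B}_1,\ldots,{\cal B}_J$ of symbols larger than $K$, and amplitudes $a_i>0$ with $\tau=\sum_ia_i/n<1$. Choose $k_i\in{\cal B}_i$ uniformly and independently. Put $\nu_{k_i}=a_i/n$, put $\nu_k=0$ for every other $k>K$, and complete $\nu$ as in Lemma~\ref{l:tail}(a). Under Poisson sampling with mean $n$, each $k_i$ is observed through an erasure channel, so
\begin{equation}\label{e:ppmI}
I(\nu;Y)=\sum_i(1-e^{-a_i})\log|{\cal B}_i| .
\end{equation}
By (\ref{e:ext}) and $(1-\tau)\log(1-\tau)\le-\tau+\tau^2$,
\begin{equation}\label{e:ppmD}
n\DD(\nu\|\mu)\le\sum_ia_i\Big(\log\frac{a_i}{n\mu_{k_i}}-1\Big)+n\tau^2-n\log(1-\sigma).
\end{equation}
If this is always at most $nR$, then (\ref{e:ppmI}) is a lower bound on $\bar r_n$.

\subsection{Proof of Theorem~\ref{t:zipf}}

Here $s=1/\alpha$. Put
\[
w=2(1-s),\qquad\theta=b^s\,\Gamma(s)\,(w/e^2)^{1-s},\qquad U=\big(n^{1-s}R/\theta\big)^{1/(1+s)} .
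\]
Then $\theta n^sU^s=nR/U=(\theta^\alpha Rn^2)^{1/(\alpha+1)}$, and the claim is
\[
\bar r_n=snR+(1+s+o(1))\,nR/U .
\]
Both $U$ and $n/U$ grow as positive powers of $n$.

{\it Upper bound}: Let $k_*=(bn')^s$. Apply (\ref{e:dual}) with $\lambda=s(1+1/U)$ and ${\cal H}=\{k:k\le k_*\log n\}$. The term $|{\cal H}|\CC(n')$ is $O(n^s\log^2n)$. This is $o(n/U)$ because $s<2s/(1+s)$.

Uniformly outside ${\cal H}$, we have $n'\mu_k=(1+o(1))(k/k_*)^{-\alpha}\to0$, and hence
\[
\phi_\lambda(n'\mu_k)=(1+o(1))\,(w/e^2)^{1-s}\,(k/k_*)^{-1-1/U}\big(\log(k/k_*)\big)^{\lambda-1}.
\]
The product of the last two factors decreases in $k$, and its integral over $k>k_*$ is $k_*\Gamma(\lambda)U^\lambda$. Since $U^{\lambda-s}\to1$,
\[
\sum_{k\notin{\cal H}}\phi_\lambda(n'\mu_k)\le(1+o(1))\,\theta n^sU^s=(1+o(1))\,nR/U .
\]
Lemma~\ref{l:poi} multiplies the term $\lambda n'R$ by exactly $n/n'$. We obtain $\bar r_n\le snR+(s+1+\eps+o(1))nR/U$ for every $\eps>0$.

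{\it Lower bound}: Fix a small $\delta>0$. The estimates below are for $n\to\infty$ with $\delta$ fixed, and they are uniform in $i$. On $[\delta,1/\delta]$ define
\[
g(v)=\frac{v^se^{-v}}{\Gamma_\delta},\qquad
f(v)=\alpha w+\frac w{Uv}\Big(\log\frac{w}{Uvnb}-1\Big),
\]
where $\Gamma_\delta$ makes $g$ a probability density. Both $f-\alpha w$ and $f'$ are $O(\log n/U)$. Let
\[
J=\Big\lfloor(nR-\delta n/U)\Big/\!\int fg\Big\rfloor\sim\frac{snR}w ,
\]
and let $\delta=v_0<\cdots<v_J=1/\delta$ divide the interval into parts of equal $g$-mass. Comparing a Riemann sum with its integral gives
\begin{equation}\label{e:budget}
\sum_{i=1}^Jf(v_i)=nR-\delta n/U+O(1).
\end{equation}

Take $K=\lfloor e^{U\delta}\rfloor$, let ${\cal B}_i$ consist of the integers in $(e^{Uv_{i-1}},e^{Uv_i}]$, and let $a_i=w/(Uv_i)$. We have $v_i-v_{i-1}\sim1/(Jg(v_i))$ and $U=o(J)$, while $K$ exceeds every power of $n$. Hence
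\[
\log|{\cal B}_i|=Uv_i+\log\frac U{Jg(v_i)}+o(1),\qquad
c_k=\alpha Uv_i-\log b+o(1)\quad(k\in{\cal B}_i).
\]
Also $\sum_ia_i=O(n/U)$, $n\tau^2=O(n/U^2)$ and $n\sigma\to0$. So (\ref{e:ppmD}) is at most $\sum_if(v_i)+o(n/U)$. By (\ref{e:budget}), every source in the prior lies in $\MR$ for large $n$.

Now use $1-e^{-a}=a(1-a/2+O(a^2))$ and $a_iUv_i=w$:
\begin{align*}
(1-e^{-a_i})\log|{\cal B}_i|-sf(v_i)
&=a_i\Big[\log\frac U{Jg(v_i)}-\frac w2-s\log\frac w{Uv_inb}+s+o(1)\Big]\\
&=a_i\Big[\log\frac{U^{1+s}(nb)^s\,\Gamma_\delta}{Jw^s}+v_i+2s-1+o(1)\Big]\\
&=a_i\Big[1+v_i+\log\frac{\Gamma_\delta}{\Gamma(1+s)}+o(1)\Big].
\end{align*}
The last step uses $U^{1+s}(nb)^s=nR\,e^{2-2s}w^{s-1}/\Gamma(s)$ and $Jw^s\sim snRw^{s-1}$. Summing over $i$ and using (\ref{e:ppmI}) and (\ref{e:budget}), we find
\[
\bar r_n\ge snR+\frac{snR}U\left[\int_\delta^{1/\delta}\Big(1+v+\log\frac{\Gamma_\delta}{\Gamma(1+s)}\Big)\frac{g(v)}v\,dv-\frac\delta R+o(1)\right].
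\]
As $\delta\to0$, we have $\Gamma_\delta\to\Gamma(1+s)$, and the integral tends to $1+\Gamma(s)/\Gamma(1+s)=1+1/s$. This matches the upper bound.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:finite}}

For $0<\lambda<1/\alpha$ we have $\sum_k\mu_k^\lambda=O(M^{1-\alpha\lambda})$. So (\ref{e:crude}) gives
\[
\bar r_n\le\lambda nR+n^{\lambda+\beta(1-\alpha\lambda)+o(1)} .
\]
If $\beta\le1$, the exponent is below $1$ for every such $\lambda$. If $\beta>1$, it is below $1$ whenever $\lambda>(\beta-1)/(\alpha\beta-1)$, a threshold smaller than $1/\alpha$. This proves the upper bounds.

For the lower bound let $\beta>1$ and $0<\eps<1$. Take
\[
K=\lfloor M/2\rfloor,\qquad a_i=\eps,\qquad J=\left\lfloor\frac{(1-\eps)nR}{\eps(\alpha\beta-1)\log n}\right\rfloor ,
\]
with sets ${\cal B}_i$ of size $\lfloor M/(2J)\rfloor=n^{\beta-1+o(1)}$. Then $\tau,\sigma\to0$, and $\log(a_i/(n\mu_{k_i}))\sim(\alpha\beta-1)\log n$. Hence (\ref{e:ppmD}) is $(1-\eps+o(1))nR$, and (\ref{e:ppmI}) gives
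\[
\liminf\frac{\bar r_n}n\ge(1-\eps)\,\frac{1-e^{-\eps}}\eps\cdot\frac{\beta-1}{\alpha\beta-1}\,R .
\]
Let $\eps\to0$.\hfill$\blacksquare$

\section{Maximal Minimax Redundancy Coding}

\subsection{Proof of Theorem~\ref{t:max}}

Recall the sum in (\ref{e:max}). It does not decrease with $n$, as one sees by summing out the last symbol. Mix $\mu$ with the point mass at $k$, giving the latter weight $\min(1,R/c_k)$. By convexity the result lies in $\MR$. Hence $\sup_{\nu\in\MR}\nu_k\ge\min(1,R/c_k)$, and $\hat r_n=\infty$ if $\sum_k1/c_k=\infty$.

Assume from now on that $\sum_k1/c_k<\infty$. Then $\hat\Psi$ is finite. Monotonicity gives $k/c_k\to0$, so $s=0$. The function $\hat V$ is concave and at least $V$, so $\hat V(B)/\log B\to\infty$. Fix $0<\eps<1/4$ and take $K$ as in Lemma~\ref{l:tail}, with $c_K\ge4R$.

{\it Upper bound}: Under $\nu^n$, the blocks with count vector $y$ have total probability $\prod_k\poi(y_k;n\nu_k)/\poi(n;n)$. Apply (\ref{e:tilt}) with $t_k=1/n$ for $k\le K$ and $t_k=\lambda c_k$ for $k>K$. By Lemma~\ref{l:tail}(b), this probability is at most
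\[
\Big(\prod_kp_{t_k}(y_k)\Big)\exp\big\{\lambda(1+\eps)nR+\hat\Psi(\lambda)+O(\log n)\big\}
\]
for every $\nu\in\MR$. Summing over $y$ and minimizing over $\lambda$ gives $\hat r_n\le(1+\eps)\hat V(nR)+O(\log n)$.

{\it Lower bound}: Let $Y\sim p_t$. Differentiating the tree function identity gives $\EE Y=T/u^2$ and ${\rm Var}\,Y=T(1+T)/u^4$. By (\ref{e:u}), the variable $\zeta=tY/(1+t)$ satisfies
\begin{equation}\label{e:zeta}
\frac1{2e(1+t)}\le\EE\zeta\le\frac1{1+t},\qquad{\rm Var}\,\zeta\le2\,\EE\zeta .
\end{equation}

Let $B=(1-2\eps)nR$. Take independent $Y_k\sim p_{\lambda c_k}$ for $k>K$, with corresponding variables $\zeta_k$. By continuity we can choose $\lambda$ so that $\sum_{k>K}\EE\zeta_k=\lambda B$. The upper bound on $\EE\zeta$ gives $\lambda^2B\le\sum_k1/c_k$. Thus $\lambda\to0$, and the lower bound then gives $\lambda B\to\infty$. Since $\sum_{k>K}\Pr(Y_k\ne0)=\sum_{k>K}T(\lambda c_k)<\infty$, almost surely only finitely many $Y_k$ are nonzero.

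For an outcome $y$, put $x_k=y_k/(1+\lambda c_k)$ and $Z=\sum_{k>K}c_kx_k=\lambda^{-1}\sum_{k>K}\zeta_k$. By (\ref{e:zeta}), $Z$ has mean $B$ and variance at most $2B/\lambda=o(B^2)$. So the set $G$ of outcomes with $|Z-B|\le\eps B$ has probability at least $1/2$ for large $n$.

Fix $y\in G$. By Lemma~\ref{l:tail}(a), some $\nu\in\MR$ has $\nu_k=x_k/n$ for $k>K$. Let $\xi=\sum_{k>K}x_k\le n/4$ and $j=\sum_{k>K}y_k$. Then $j-\xi=\lambda Z=O(\sqrt n)$, so $j\le n/2$ for large $n$. The probability under $\nu^n$ that the symbols beyond $K$ have counts $y$ is
\[
\frac{\poi(n-j;n-\xi)}{\poi(n;n)}\prod_{k>K}\poi(y_k;x_k).
\]
Since $\poi(i;i)$ decreases with $i$, the fraction is at least
\[
e^{-d(n-j\|n-\xi)}\ge e^{-(j-\xi)^2/(n-\xi)}=e^{-O(1)} .
\]
By the equality case of (\ref{e:tilt}), the product equals $\Pr(Y=y)\exp\{\lambda Z+\sum_{k>K}\hat\psi(\lambda c_k)\}$.

Different $y$ describe disjoint sets of blocks. Summing over $G$ therefore gives
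\[
\hat r_n\ge(1-\eps)\lambda B+\sum_{k>K}\hat\psi(\lambda c_k)-O(1)\ge(1-\eps)\hat V(B)-O(\log n).
\]
In the last step, the $K$ omitted terms of $\hat\Psi(\lambda)$ are $O(\log n)$ because $\lambda\ge1/B$. Finally $\hat V(B)\ge(1-2\eps)\hat V(nR)$, and we let $\eps\to0$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:same}}

By Theorem~\ref{t:avg} and concavity, $\bar r_{2n}\sim\bar r_n$ is equivalent to $V(2B)\sim V(B)$ as $B\to\infty$. Lapidoth and Moser \cite{lm} proved that $\CC(x)=\frac12\log x+o(1)$ as $x\to\infty$. From this and (\ref{e:u}), as $t\to0$,
\begin{equation}\label{e:small}
\psi(t)=\tfrac12\log\frac1{2et}+o(1),\qquad\hat\psi(t)=\tfrac12\log\frac1{2t}+o(1).
\end{equation}

{\it Necessity}: By (\ref{e:small}), $\psi(t)\le\hat\psi(2t)$ for $t$ below some $t_0>0$. For $t\ge t_0$, (\ref{e:psi}) gives $\psi(t)\le\hat\psi(t(e^{t_0}-1)/t_0)$. Hence there is $\chi\in(1,2]$ with $\psi(t)\le\hat\psi(\chi t)$ for all $t>0$. It follows that $\hat V(B)\ge V(\chi B)$.

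If $\hat r_n\sim\bar r_n$, then Theorems~\ref{t:avg} and~\ref{t:max} force $V(\chi B)\sim V(B)$. By concavity,
\[
V(2B)-V(B)\le\frac{V(\chi B)-V(B)}{\chi-1}=o(V(B)).
\]

{\it Sufficiency}: The function $\psi$ is positive and convex and tends to zero, so it is continuous and strictly decreasing. By (\ref{e:small}), $\psi(t/2)-\psi(t)$ is bounded away from zero on $(0,1]$. Also $\hat\psi(t)-\psi(t)=O(1/(1+t))$ on $(0,\infty)$. Considering the least $j\ge0$ with $t/2^j\le1$, we obtain an absolute constant $A$ such that
\begin{equation}\label{e:gap}
\hat\psi(t)-\psi(t)\le A\sum_{j\ge0}2^{-j}\big[\psi(t/2^{j+1})-\psi(t/2^j)\big]\qquad(t>0).
\end{equation}

Suppose $V(2B)\sim V(B)$. Fix $0<\eps\le1/4$ and put $\lambda=\eps V(B)/B$, which is continuous in $B$ and tends to zero. The slope of $V$ beyond $B$ is at most $2(V(B)-V(B/2))/B=o(\lambda)$. Since $\Psi(\lambda')=\sup_{B'}(V(B')-\lambda'B')$, for large $B$ we get
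\[
(1-\eps)V(B)\le\Psi(\lambda)\le\Psi(\lambda/2)\le V(B).
\]
Thus $\Psi(\lambda'/2)\le\Psi(\lambda')/(1-\eps)$ for all small $\lambda'$. Summing (\ref{e:gap}) over $t=\lambda c_k$ now gives
\[
\hat\Psi(\lambda)-\Psi(\lambda)\le A\,\frac\eps{1-\eps}\sum_{j\ge0}\big(2(1-\eps)\big)^{-j}\,\Psi(\lambda)\le4A\eps\,\Psi(\lambda).
\]
In particular $\hat\Psi(\lambda)$ is finite, so $\sum_k1/c_k<\infty$. Moreover
\[
V(B)\le\hat V(B)\le\lambda B+\hat\Psi(\lambda)\le(1+\eps+4A\eps)V(B).
\]
As $\eps$ is arbitrary, Theorems~\ref{t:avg} and~\ref{t:max} give $\hat r_n\sim\bar r_n$.\hfill$\blacksquare$

\end{document}
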